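\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pa}{pa}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Computing the Rate-Distortion Function of Tree-Structured Gaussian Gray-Wyner Systems in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Gray-Wyner systems with any number of decoders and any number of nested common layers, for memoryless Gaussian vector sources under quadratic distortion. Two nodes of the network may be joined by at most one directed path. The source at each node is nondegenerate and is a linear function of its parents' sources plus independent noise, and the decoders have no side information. We determine the entire rate-distortion region, which is attained by Gaussian test channels without time sharing. The minimum weighted sum rate is the value of a determinant program that is in general nonconvex. We prove that every stationary point of this program is optimal among all codes, and that for rational data the program can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. As an application, we compute the lossy common information of any number of Gaussian vectors at any positive excess sum rate.
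\end{abstract}

\section{Introduction}
The Gray-Wyner system \cite{GW} is the basic model for serving several decoders through shared and private links. Its rate-distortion (RD) region has a single-letter description, but evaluating that description means solving a nonconvex problem over an auxiliary random variable. For finite alphabets even Wyner's common information (CI), a corner point of the region, is NP-hard to compute \cite{BV}. It is natural to ask whether Gaussian sources escape this difficulty.

For two scalar Gaussian sources the answer is known. The lossy CI was studied in \cite{VAR,XLC}, and the tradeoff between the common rate and the total private rate in \cite{SG}. Chen \textit{et al.} \cite{Chen} solved the optimality conditions for general link weights, assuming that the auxiliary variables are Gaussian. Yu \cite{Yu} obtained the region without that assumption, and second-order results followed \cite{ZY}. For two vector sources, Stylianou \textit{et al.} \cite{SCS} state the optimality of a Gaussian auxiliary variable. For more decoders, the related total correlation problem was considered in \cite{VG}.

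Several neighboring problems also lead to optimizations over covariance matrices. They include coding under individual distortion constraints \cite{XL}, successive refinement \cite{NTGE}, sequential coding \cite{VB,MI} and the vector one-helper problem \cite{RW}. Efficient algorithms are available when the optimization is convex, as it is for the sum rate of sequential coding \cite{Tanaka}. With general link weights convexity is lost. To our knowledge, no polynomial-time algorithm has been given for general weights even with two vector sources, and the region of multilayer systems has not been determined. The contributions of this paper are the following.
\begin{itemize}
\item We determine the RD region of linear Gaussian sources, under quadratic distortion and without side information, on every network in which two nodes are joined by at most one directed path. We also show that the first-order conditions of the Gaussian problem imply optimality among all codes. Thus the method of \cite{Chen}, which is to assume Gaussian variables and solve these conditions, is valid on all such networks.
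\item For the same networks we compute the RD function, together with nearly optimal test channels, in time polynomial in the input length and the number of digits required. The dimensions, the network and the weights are all part of the input.
\end{itemize}

Our converse integrates a first-order condition along a Gaussian perturbation, a method used in \cite{LV,XW,WC}. One of its steps is the estimation inequality behind the proof of the entropy power inequality in \cite{VGuo}. What makes it work on a whole network is that the rescaled minimum mean-square error (MMSE) matrices of an arbitrary code form a feasible point of the Gaussian program.

Our algorithm uses the geodesics of the positive definite cone, as has been done for Brascamp-Lieb constants \cite{SVY,AC}, scaling problems \cite{BFG} and Gaussian entanglement \cite{MW}. Interior-point methods \cite{NN} were carried to manifolds in \cite{JMJ,HNW}. They require a suitable barrier, and our main step is to show that the ordinary logarithmic barrier of a matrix order constraint satisfies the necessary inequalities along geodesics.

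Section II describes the system. Section III states the two theorems and their application to CI. Sections IV and V contain the proofs, and Section VI concludes.

\section{System Model and Problem Formulation}
Logarithms are natural, $\preceq$ is the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{System Model of Tree-Structured Gray-Wyner Networks}
The network is a finite directed acyclic graph on a node set $\mathcal V$, with \emph{at most one directed path between any two nodes}. Rooted trees are the main example, but a node may have several parents. Write $\pa(v)$ for the parents of $v$, and $u<v$ if $u$ is an ancestor of $v$. Node $v$ carries the $k_v$-dimensional source
\begin{align}\label{source}
X_v=\sum_{p\in\pa(v)}A_{vp}X_p+W_v ,
\end{align}
where the $W_v\sim N(0,\Sigma_v)$ are independent. The matrices $\Sigma_v$ may be singular or zero, but we assume $C_v\triangleq\Cov(X_v)\succ0$. The sources are independent and identically distributed over time. A code of length $n$ consists of the following.
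\begin{itemize}
\item Encoder $v$ maps $(X_u^n)_{u\le v}$ to a message $M_v$ in a finite set $\mathcal M_v$. The message is delivered to $v$ and to all its descendants.
\item Decoder $v$ maps $M_{\le v}\triangleq(M_u)_{u\le v}$ to $\hat X_v^n$. Its error matrix is
\[
E_v=\frac1n\sum_{i=1}^n\mathbb E\big[(X_{v,i}-\hat X_{v,i})(X_{v,i}-\hat X_{v,i})^T\big].
\]
\end{itemize}
The distortion constraint at $v$ is $L_v(E_v)\preceq D_v$, where $D_v\succ0$ and $L_v(E)=\sum_jB_{vj}EB_{vj}^T$ for finitely many given matrices $B_{vj}$. This form includes covariance constraints and any finite list of weighted mean-square error constraints. Taking $L_v=0$ removes the constraint.

A vector $(R_v)_{v\in\mathcal V}$ is achievable if for every $\epsilon>0$ some code satisfies
\[
\tfrac1n\log|\mathcal M_v|\le R_v+\epsilon,\qquad L_v(E_v)\preceq(1+\epsilon)D_v,\qquad v\in\mathcal V .
\]
The set of achievable vectors is the RD region $\cR(D)$.

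The classical Gray-Wyner system has a root with source $(X_1,X_2)$ and two children with sources $X_1$ and $X_2$. More children give more decoders, and deeper trees give links shared by nested groups of decoders. A path gives sequential coding of a vector Gauss-Markov source, with a separate rate for each frame. A path with two nodes and no constraint at the first gives the one-helper problem.

The condition on paths will be used in one way. For distinct parents $p$ of $v$ the sets $\{u:u\le p\}$ are disjoint, and therefore
\begin{align}\label{indep}
W_v^n\ \text{ and the pairs }\ (X_p^n,M_{\le p}),\ p\in\pa(v),\ \text{ are mutually independent.}
\end{align}

\subsection{Problem Expression of the RD Function}
As in \cite{Chen}, for link weights $\alpha_v\ge0$ the RD function is
\[
R_{\ba}(D)\triangleq\inf_{R\in\cR(D)}\sum_v\alpha_vR_v .
\]
For a family of matrices $K=(K_v)$, put $\Phi_v(K)=\sum_{p\in\pa(v)}A_{vp}K_pA_{vp}^T+\Sigma_v$. Then $\Phi_v(C)=C_v$. Let $\cF(D)$ be the set of families $(P_v,K_v)_{v\in\mathcal V}$ of positive definite matrices with
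\begin{align}\label{feas}
K_v\preceq P_v,\qquad \Phi_v(K)\preceq P_v,\qquad L_v(K_v)\preceq D_v .
\end{align}
The matrices $P_v$ and $K_v$ will bound the error at $v$ before and after $M_v$ is read. Define
\[
r_v(P,K)=\frac12\log\frac{\det P_v}{\det K_v},\qquad f_{\ba}=\sum_v\alpha_vr_v,\qquad H_v=(K_v^{-1}-P_v^{-1})^{1/2}.
\]
The set $\cF(D)$ is convex. We call $(P,K)\in\cF(D)$ \emph{stationary} if the derivative of $f_{\ba}$ toward every feasible point is nonnegative, that is,
\begin{align}\label{stat}
\sum_v\alpha_v\big[\tr(P_v^{-1}P_v')-\tr(K_v^{-1}K_v')\big]\ge0\quad\text{for all }(P',K')\in\cF(D).
\end{align}
Local minima and Kuhn-Tucker points are stationary. We call a feasible point \emph{tight} if $P_v=\Phi_v(K)$ for all $v$.

\begin{lemma}\label{tight}
Every feasible point can be replaced by a tight one without increasing any $r_v$. Tight points satisfy $P_v\preceq C_v$. For every $c\ge0$, the tight points with $\max_vr_v\le c$ form a compact set.
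\end{lemma}
\begin{IEEEproof}
If $K_p\succeq\theta C_p$ for all parents $p$, with $0<\theta\le1$, then $\Phi_v(K)\succeq\theta C_v\succ0$. We may therefore define, parents first,
\[
P_v'=\Phi_v(K'),\qquad K_v'=(P_v'^{-1}+H_v^2)^{-1}.
\]
By induction $P_v'\preceq P_v$ and $K_v'\preceq K_v$, so $(P',K')$ is feasible. Its rates satisfy
\[
2r_v(P',K')=\log\det(I+H_vP_v'H_v)\le\log\det(I+H_vP_vH_v)=2r_v(P,K).
\]
At a tight point, $K_v\preceq P_v\preceq C_v$ follows by induction. The eigenvalues of $K_v^{-1}P_v$ are at least $1$, so $r_v\le c$ implies $K_v\succeq e^{-2c}P_v$. Another induction gives $K_v\succeq e^{-2c|\mathcal V|}C_v$, and compactness follows.
\end{IEEEproof}

The set $\cF(D)$ is also convex in a second sense. Let $x=(T_1,\dots,T_m)$ be a tuple of positive definite matrices, and let $\xi=(\xi_1,\dots,\xi_m)$ be a tuple of symmetric matrices of the same sizes. The \emph{geodesic} from $x$ in direction $\xi$ is
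\[
x(\tau)=\big(T_i^{1/2}e^{\tau\xi_i}T_i^{1/2}\big)_{i=1}^m,\qquad\text{and we put}\quad|\xi|^2=\sum_i\|\xi_i\|_F^2 .
\]
Any two tuples are $x(0)$ and $x(1)$ for a unique $\xi$. By polar decomposition, a geodesic restarted at one of its points is again a geodesic, with the same $|\xi|$. Each $\log\det T_i$ is \emph{affine} in $\tau$.

An \emph{order constraint} is a constraint of the form
\begin{align}\label{order}
S(x)\triangleq G_0-\sum_{j=1}^aB_jG_jB_j^T\succeq0,
\end{align}
where each $G_j$ is either a variable or a constant positive semidefinite matrix, and $G_0\succ0$. All the constraints in \eqref{feas} have this form. Along a geodesic, $G_j$ becomes $G_j^{1/2}e^{\tau\Lambda_j}G_j^{1/2}$, where $\Lambda_j$ is the corresponding $\xi_i$, or $0$ for a constant. The next lemma is a standard property of matrix geometric means.

\begin{lemma}\label{gconv}
If $S(x(0))\succeq0$ and $S(x(1))\succeq0$, then $S(x(\tau))\succeq0$ on $[0,1]$. If moreover $S(x(0))\succ0$, then $S(x(\tau))\succ0$ on $[0,1)$.
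\end{lemma}
\begin{IEEEproof}
For complex $z$, let
\[
\Gamma(z)=e^{-z\Lambda_0/2}G_0^{-1/2}\big[B_1G_1^{1/2}e^{z\Lambda_1/2},\dots,B_aG_a^{1/2}e^{z\Lambda_a/2}\big].
\]
Then $S(x(\tau))$ is congruent to $I-\Gamma(\tau)\Gamma(\tau)^T$. The operator norm of $\Gamma(z)$ depends only on the real part of $z$. The three-lines theorem gives $\|\Gamma(\tau)\|\le\|\Gamma(0)\|^{1-\tau}\|\Gamma(1)\|^{\tau}$.
\end{IEEEproof}

\section{Main Results and Computation of the RD Function}
Throughout this section, the network and the sources are as in Section II-A.

\subsection{Exact Expression of the RD Region}
\begin{theorem}\label{region}
The RD region is
\begin{align}\label{regioneq}
\cR(D)=\big\{R:\ \text{some }(P,K)\in\cF(D)\text{ has }r_v(P,K)\le R_v\text{ for all }v\big\}.
\end{align}
It is unchanged if encoder $v$ observes only $X_v^n$. For every $\ba\ge0$, each stationary point $(P,K)$ satisfies $f_{\ba}(P,K)=R_{\ba}(D)$.
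\end{theorem}
\begin{IEEEproof}
See Section \ref{proof1}. The rates $r_v$ are achieved by the test channels $U_v=H_vX_v+Z_v$ with standard Gaussian $Z_v$. For the converse, we turn an arbitrary code into a curve in $\cF(D)$ and integrate \eqref{stat} along it.
\end{IEEEproof}

\begin{remark}
For two scalar sources with covariance matrix $\Sigma$, eliminating the variables of the two leaves gives
\begin{align}\label{scalar}
R_{\ba}(D_1,D_2)=\inf_{0\prec K\preceq\Sigma}\ \frac{\alpha_0}{2}\log\frac{\det\Sigma}{\det K}+\sum_{i=1}^2\frac{\alpha_i}{2}\log^+\frac{K_{ii}}{D_i}.
\end{align}
The expression in \cite[Th.~1]{Chen} is this objective at $K=\Sigma-\sigma_U^2(m_1,m_2)^T(m_1,m_2)$.
\end{remark}

\begin{remark}
The objective is already nonconvex in \eqref{scalar}. Let $K$ have eigenvalues $u$ and $w$ along $(1,1)$ and $(1,-1)$. For small distortions, twice the objective is $(\alpha_1+\alpha_2)\log(u+w)-\alpha_0\log(uw)$ plus a constant. If $\alpha_1+\alpha_2>\alpha_0$, this is strictly concave in $u$ when $w/u$ is small.
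\end{remark}

\subsection{Polynomial-Time Computation of the RD Function}
\begin{theorem}\label{algo}
Suppose that the $A_{vp}$, $\Sigma_v$, $B_{vj}$, $D_v$ and $\alpha_v\ge0$ are rational, and let $0<\epsilon<1$. There is a deterministic algorithm that finds a rational $(P,K)\in\cF(D)$ with
\[
R_{\ba}(D)\le f_{\ba}(P,K)\le R_{\ba}(D)+\epsilon .
\]
Its number of bit operations is polynomial in $\log(1/\epsilon)$ and in the binary length of the network and the data.
\end{theorem}
\begin{IEEEproof}
See Section \ref{proof2}. The algorithm follows the central path of the logarithmic barrier, taking its Newton steps along geodesics.
\end{IEEEproof}

\subsection{Wyner's Common Information}
Consider a root with a nondegenerate Gaussian source $(X_1,\dots,X_m)$ and no distortion constraint, and $m$ leaves with the vector sources $X_1,\dots,X_m$. Let $R_{\rm sum}=R_{(1,\dots,1)}(D)$. For an excess sum rate $\gamma\ge0$, define
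\[
C_W(D,\gamma)=\min\Big\{R_0:\ R\in\cR(D),\ \sum_{i=0}^mR_i\le R_{\rm sum}+\gamma\Big\}.
\]
For $m=2$ and $\gamma=0$ this is the lossy CI of \cite{VAR}.

\begin{corollary}
For every $\gamma\ge0$, Gaussian test channels attain $C_W(D,\gamma)$. For rational data and rational $\gamma>0$, it can be computed within $\epsilon$ in time polynomial in $\log(1/\epsilon)$ and in the binary length of the data and of $\gamma$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem \ref{region}. The region is convex and $\gamma>0$, so Lagrange duality gives $C_W(D,\gamma)=\max_{\mu\ge0}g(\mu)$, where
\[
g(\mu)=R_{(1+\mu,\mu,\dots,\mu)}(D)-\mu(R_{\rm sum}+\gamma).
\]
Let $\kappa=1+\sum_i\tr(D_i^{-1}L_i(C_i))$. The choice $K_0=P_0=C_0$, $P_i=C_i$, $K_i=C_i/\kappa$ has common rate $0$ and total rate $\bar R=\frac12\sum_{i\ge1}k_i\log\kappa$. Hence $g$ is concave, $g(0)=0$, and its slopes lie in $[-\gamma,\bar R]$.

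Moving every message to the common link shows that $g(\mu)\le R_{\rm sum}-\mu\gamma$. The maximum is therefore attained in $[0,\bar R/\gamma]$. Apply ternary search on this interval, evaluating $g$ within $\epsilon'$ by Theorem \ref{algo}. By concavity, each round lowers the maximum over the remaining interval by at most $2\epsilon'$. The number of rounds needed is logarithmic in $\bar R$, $1/\gamma$ and $1/\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem \ref{region}}\label{proof1}
For a block $X^n$ and an observation $O$, write
\[
\mmse(X^n\mid O)=\frac1n\sum_{i=1}^n\mathbb E\,\Cov(X_i\mid O).
\]
In the order $\preceq$, this matrix is below the error matrix of every estimator based on $O$, and it decreases when more is observed. We write $Z_Q$ for a block of independent $N(0,Q)$ vectors, independent of the sources and of all other noise blocks.

\begin{lemma}\label{curve}
Let $(P,K)\in\cF(D)$, and take any code with $L_v(E_v)\preceq D_v$ for all $v$. For $s\ge0$, define
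\begin{align*}
P_v(s)&=(1+s)\mmse\big(X_v^n\mid\sqrt sX_v^n+Z_{P_v},\ M_{<v}\big),\\
K_v(s)&=(1+s)\mmse\big(X_v^n\mid\sqrt sX_v^n+Z_{K_v},\ M_{\le v}\big).
\end{align*}
Then $(P(s),K(s))\in\cF(D)$.
\end{lemma}
\begin{IEEEproof}
The messages take finitely many values and $C_v\succ0$. All the posterior laws therefore have densities, so the matrices are positive definite. We check the three constraints in \eqref{feas}.

Since $K_v\preceq P_v$, we may take $Z_{P_v}=Z_{K_v}+Z_{P_v-K_v}$. The observation defining $P_v(s)$ is then a degraded version of the one defining $K_v(s)$. Hence $K_v(s)\preceq P_v(s)$.

Since $\Phi_v(K)\preceq P_v$, we may instead take
\[
Z_{P_v}=\sum_{p\in\pa(v)}A_{vp}Z_{K_p}+Z_{\Sigma_v}+Z_{P_v-\Phi_v(K)} .
\]
Reveal $\sqrt sX_p^n+Z_{K_p}$ and $M_{\le p}$ for every parent $p$, together with $\sqrt sW_v^n+Z_{\Sigma_v}$ and the last noise block. By \eqref{source}, these determine the observation defining $P_v(s)$. By \eqref{indep}, the error in estimating $X_v^n$ from them is a sum of independent zero-mean errors, one for each term of \eqref{source}. The error for $W_v^n$ has matrix $\Sigma_v/(1+s)$. Thus
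\[
P_v(s)\succeq\sum_{p\in\pa(v)}A_{vp}K_p(s)A_{vp}^T+\Sigma_v=\Phi_v(K(s)).
\]

Finally, put $Y=\sqrt sX_v^n+Z_{K_v}$. The estimator $(\hat X_v^n+\sqrt sY)/(1+s)$ has error matrix $(E_v+sK_v)/(1+s)^2$. The map $L_v$ is linear and preserves order, so
\[
L_v(K_v(s))\preceq\frac{L_v(E_v)+sL_v(K_v)}{1+s}\preceq D_v .
\]
\end{IEEEproof}

\begin{lemma}\label{converse}
If $(P,K)\in\cF(D)$ is stationary, then every code with $L_v(E_v)\preceq D_v$ for all $v$ satisfies
\[
\frac1n\sum_v\alpha_v\log|\mathcal M_v|\ge f_{\ba}(P,K).
\]
\end{lemma}
\begin{IEEEproof}
We use the I-MMSE formula \cite{GSV}. For a square-integrable block $X^n$, a finite-valued $M$ and $Q\succ0$, it gives
\[
\frac n2\int_0^\sigma\tr\big(Q^{-1}\mmse(X^n\mid\sqrt sX^n+Z_Q,M)\big)\,ds
=h\big(X^n+\sigma^{-1/2}Z_Q\mid M\big)-\frac n2\log\det\frac{2\pi eQ}{\sigma},
\]
both sides being $I(X^n;\sqrt\sigma X^n+Z_Q\mid M)$.

By Lemma \ref{curve}, we may substitute $(P(s),K(s))$ into \eqref{stat}. Multiplying by $n/(2(1+s))$ and integrating over $[0,\sigma]$ gives
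\begin{align}\label{integrated}
\sum_v\alpha_v\Big[h\big(X_v^n+\sigma^{-1/2}Z_{P_v}\mid M_{<v}\big)-h\big(X_v^n+\sigma^{-1/2}Z_{K_v}\mid M_{\le v}\big)\Big]\ge nf_{\ba}(P,K).
\end{align}
The second entropy in the bracket is at least $h(X_v^n\mid M_{\le v})$, which is finite. The first equals
\[
h\big(X_v^n+\sigma^{-1/2}Z_{P_v}\big)-I\big(X_v^n+\sigma^{-1/2}Z_{P_v};M_{<v}\big).
\]
As $\sigma\to\infty$, the Gaussian entropy here tends to $h(X_v^n)$. By lower semicontinuity, the lower limit of the mutual information is at least $I(X_v^n;M_{<v})$. Hence \eqref{integrated} implies
\[
\sum_v\alpha_vI(X_v^n;M_v\mid M_{<v})\ge nf_{\ba}(P,K),
\]
and each mutual information is at most $\log|\mathcal M_v|$.
\end{IEEEproof}

The direct part is successive Wyner-Ziv coding. It is proved in Appendix \ref{appA}.

\begin{lemma}\label{ach}
Let $(P,K)\in\cF(D)$ and $\delta>0$. There is a code, in which encoder $v$ observes only $X_v^n$, with $\frac1n\log|\mathcal M_v|\le r_v(P,K)+\delta$ and $E_v\preceq(1+\delta)K_v$ for all $v$.
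\end{lemma}

We now prove the theorem. Let $\mathcal G$ be the right side of \eqref{regioneq}. Lemma \ref{ach} shows that $\mathcal G$ is achievable, even with the restricted encoders. The set $\mathcal G$ is closed by Lemma \ref{tight}. It is convex by Lemma \ref{gconv}, because each $r_v$ is affine along geodesics.

Let $R\in\cR(D)$, and suppose first that all weights are positive. By Lemma \ref{tight}, $f_{\ba}$ has a minimizer $(P,K)$ on $\cF((1+\epsilon)D)$. This minimizer is stationary, and $(P,K/(1+\epsilon))\in\cF(D)$. Lemma \ref{converse}, applied with $(1+\epsilon)D$, gives
\[
\sum_v\alpha_v(R_v+\epsilon)\ge f_{\ba}(P,K)\ge\inf_{\cF(D)}f_{\ba}-\frac12\sum_v\alpha_vk_v\log(1+\epsilon).
\]
Letting $\epsilon\to0$ yields $\sum_v\alpha_vR_v\ge\inf_{\cF(D)}f_{\ba}$. The right side is nondecreasing in each weight, so the inequality extends to all $\ba\ge0$. Since $\mathcal G$ is closed, convex and upward closed, separation gives $R\in\mathcal G$. This proves \eqref{regioneq}.

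Finally, let $x$ be stationary and $y$ feasible. The geodesic from $x$ to $y$ lies in $\cF(D)$, so \eqref{stat} shows that the derivative of $f_{\ba}$ along it is nonnegative at $x$. As $f_{\ba}$ is affine along the geodesic, $f_{\ba}(y)\ge f_{\ba}(x)$. Hence $f_{\ba}(x)=R_{\ba}(D)$.

\section{Proof of Theorem \ref{algo}}\label{proof2}
We solve a more general problem, which is a matrix form of geometric programming:
\begin{align}\label{mgp}
\text{minimize}\quad f(x)=\sum_{i=1}^mc_i\log\det T_i\quad\text{subject to}\quad S_\ell(x)\succeq0\ \text{ for all }\ell .
\end{align}
Here $x=(T_1,\dots,T_m)$ is positive definite, the $c_i$ have arbitrary signs, and the $S_\ell$ are finitely many order constraints \eqref{order}. A point is \emph{strictly feasible} if every $S_\ell(x)\succ0$.

\begin{proposition}\label{prop}
Suppose that \eqref{mgp} has rational data, and that we are given a rational strictly feasible point and an integer $b\ge1$ such that all feasible points satisfy $e^{-b}I\preceq T_i\preceq e^bI$. Then a rational feasible point with objective within $\epsilon$ of the minimum can be found deterministically in time polynomial in the input length, $b$ and $\log(1/\epsilon)$.
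\end{proposition}

Let $N$ be the sum of the orders of all the $T_i$, the orders of all the $S_\ell$, and the numbers $a+1$ of terms in all the constraints. Put $\Delta=2Nb$. If $\xi$ joins two feasible points, the eigenvalues of each $\xi_i$ lie in $[-2b,2b]$, so
\begin{align}\label{diam}
N|\xi|^2\le\Delta^2 .
\end{align}

\subsection{The Barrier Along Geodesics}
Define $F(x)=-\sum_\ell\log\det S_\ell(x)$ at strictly feasible points.

\begin{lemma}\label{barrier}
Let primes denote derivatives along a geodesic with direction $\xi$, and put $q=F''+N|\xi|^2$. At every strictly feasible point of the geodesic,
\[
F''\ge0,\qquad|F'''|\le2q^{3/2},\qquad(F')^2\le2Nq .
\]
\end{lemma}
\begin{IEEEproof}
It suffices to work at $\tau=0$. Consider one constraint \eqref{order}, of order $d$, and let $\varphi=-\log\det S$. Put
\[
\Omega_1=S(x)^{-1/2}\big[G_0^{1/2},B_1G_1^{1/2},\dots,B_aG_a^{1/2}\big],\qquad
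\Lambda=\diag(\Lambda_0,\dots,\Lambda_a),\qquad J=\diag(I_d,-I).
\]
Up to an additive constant, $\varphi(\tau)=-\log\det\tilde S(\tau)$, where
\[
\tilde S(\tau)=\Omega_1e^{\tau\Lambda}J\Omega_1^T,\qquad\tilde S(0)=I_d .
\]
By Sylvester's law of inertia, $J$ is negative definite on the $J$-orthogonal complement of the rows of $\Omega_1$. We can therefore append rows to $\Omega_1$ to obtain a square matrix $\Omega$ with $\Omega J\Omega^T=J$.

Let $\Xi=\Omega\Lambda\Omega^{-1}$. The matrix $\Xi J=\Omega\Lambda J\Omega^T$ is symmetric, because $\Lambda$ and $J$ are symmetric and commute. Hence
\[
\Xi=\begin{bmatrix}\Xi_1&Y\\-Y^T&\Xi_2\end{bmatrix}
\]
with $\Xi_1$ and $\Xi_2$ symmetric. Moreover $\Omega e^{\tau\Lambda}J\Omega^T=e^{\tau\Xi}J$, so $\tilde S(\tau)$ is the upper left block of $e^{\tau\Xi}$. At $\tau=0$ this gives
\[
\tilde S'=\Xi_1,\qquad\tilde S''=\Xi_1^2-YY^T,\qquad
\tilde S'''=\Xi_1^3-\Xi_1YY^T-YY^T\Xi_1-Y\Xi_2Y^T .
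\]
Differentiating the logarithm of the determinant, we obtain
\begin{align*}
\varphi'&=-\tr\tilde S'=-\tr\Xi_1,\\
\varphi''&=-\tr\tilde S''+\tr(\tilde S'^2)=\|Y\|_F^2,\\
\varphi'''&=-\tr\tilde S'''+3\tr(\tilde S'\tilde S'')-2\tr(\tilde S'^3)=\tr(\Xi_2Y^TY)-\tr(\Xi_1YY^T).
\end{align*}
The diagonal blocks are controlled by the identity $\tr\Xi^2=\tr\Lambda^2$, which reads
\[
\|\Xi_1\|_F^2+\|\Xi_2\|_F^2=2q_\ell,\qquad q_\ell\triangleq\varphi''+\tfrac12\|\Lambda\|_F^2 .
\]
Consequently
\[
(\varphi')^2\le2dq_\ell,\qquad|\varphi'''|\le(\|\Xi_1\|_F+\|\Xi_2\|_F)\,\varphi''\le2q_\ell^{3/2}.
\]
Since $\|\Lambda\|_F^2\le(a+1)|\xi|^2$, we have $\sum_\ell q_\ell\le q$. Summing over the constraints, with the Cauchy-Schwarz inequality for $F'$, proves the lemma.
\end{IEEEproof}

\subsection{Newton Steps}
For the analysis, subtract a constant from $f$ so that its minimum is $0$. For $t>0$, let $\Psi_t=tf+F$. The feasible set is compact, and $F\to\infty$ when some $S_\ell$ becomes singular. Thus $\Psi_t$ attains its minimum $\psi(t)$ at a strictly feasible point $x_t$.

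At a strictly feasible $x$, the quantity $q$ of Lemma \ref{barrier} is a positive definite quadratic form in $\xi$. Let $\langle\cdot,\cdot\rangle_x$ be its inner product. The \emph{Newton direction} $\xi^*$ is defined by requiring that $-\langle\xi^*,\xi\rangle_x$ be the derivative of $\Psi_t$ in direction $\xi$, for every $\xi$. This is a linear system with at most $N^2$ unknowns. Put $\lambda=\langle\xi^*,\xi^*\rangle_x^{1/2}$. A \emph{Newton step} follows the geodesic in direction $\xi^*$ for time $1/(1+\lambda)$.

\begin{lemma}\label{newton}
The following statements hold.
\begin{enumerate}
\item A Newton step preserves strict feasibility and lowers $\Psi_t$ by at least $\lambda-\log(1+\lambda)$.
\item If $\lambda\le1/2$, then $\Psi_t(x)-\psi(t)\le\frac32\lambda\Delta$.
\item $tf(x_t)\le\Delta^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $\xi\ne0$, and let $g(\tau)=\Psi_t(x(\tau))$ and $\rho=q(0)^{1/2}$. Since $f$ is affine along the geodesic, $q$ is the second derivative of $g(\tau)+N|\xi|^2\tau^2/2$. Lemma \ref{barrier} gives $|(q^{-1/2})'|\le1$. Write $\omega(u)=u-\log(1+u)$. As long as the geodesic remains strictly feasible, integration yields
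\begin{align}\label{sc}
\omega(\rho\tau)\le g(\tau)-g(0)-g'(0)\tau+\tfrac12N|\xi|^2\tau^2\le\omega(-\rho\tau).
\end{align}
Here $\tau\ge0$, and the upper bound requires $\rho\tau<1$.

1) For $\xi=\xi^*$ we have $\rho=\lambda$ and $g'(0)=-\lambda^2$. The upper bound in \eqref{sc} keeps $g$ bounded up to time $1/(1+\lambda)$, so no $S_\ell$ becomes singular. At that time it gives $g(\tau)\le g(0)-\omega(\lambda)$.

2) Let $\xi$ join $x$ to $x_t$, and put $e=\Psi_t(x)-\psi(t)$. This geodesic is strictly feasible by Lemma \ref{gconv}. Convexity gives $g(\tau)\le g(0)-\tau e$ on $[0,1]$, and the Cauchy-Schwarz inequality gives $g'(0)\ge-\lambda\rho$. By \eqref{diam} and the lower bound in \eqref{sc},
\[
\tau e-\tfrac12\Delta^2\tau^2\le\sup_{u\ge0}\big(\lambda u-\omega(u)\big)=\omega(-\lambda)\le\lambda^2 .
\]
Take $\tau=\lambda/\Delta$ if $\lambda>0$, and let $\tau\to0$ otherwise.

3) Follow the geodesic from $x_t$ to a minimizer of $f$. It is strictly feasible on $[0,1)$. The derivative of $\Psi_t$ vanishes at $x_t$, so $F'(0)=tf(x_t)$. Suppose that $F'(0)>\Delta^2$. By convexity, $F'>\Delta^2\ge2\sqrt N\Delta$ on $[0,1)$. Lemma \ref{barrier} and \eqref{diam} then give
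\[
F''\ge\frac{(F')^2}{2N}-\Delta^2\ge\frac{(F')^2}{4N}.
\]
Hence $0<1/F'(\tau)\le1/F'(0)-\tau/(4N)$ on $[0,1)$. This forces $F'(0)\le4N\le\Delta^2$, a contradiction.
\end{IEEEproof}

\subsection{Solution of the RD Function}
\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Start from the given point $x^\circ$ with $t=t_0\triangleq1/(1+2bN\max_i|c_i|)$, and repeat the following stage.
\begin{enumerate}
\item Take Newton steps for $\Psi_t$ until $\lambda\le1/(2\Delta)$.
\item If $t\ge2(\Delta^2+1)/\epsilon$, return the current point. Otherwise double $t$.
\end{enumerate}
By Lemma \ref{newton}, each step lowers $\Psi_t$ by at least $\omega(1/(2\Delta))\ge1/(12\Delta^2)$, and each stage ends at a point $x$ with $\Psi_t(x)\le\psi(t)+1$. Evaluating $\Psi_t$ at $x_{t/2}$ gives
\begin{align}\label{psi}
\psi(t)-\psi(t/2)\le\tfrac t2f(x_{t/2})\le\Delta^2 .
\end{align}
At the end of a stage, therefore,
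\[
\tfrac t2f(x)=\Psi_t(x)-\Psi_{t/2}(x)\le\psi(t)+1-\psi(t/2)\le\Delta^2+1 .
\]
In particular, the returned point has $f(x)\le\epsilon$.

Since $f\ge0$, the function $\psi$ is nondecreasing. The next stage thus starts with
\[
\Psi_{2t}(x)-\psi(2t)\le1+tf(x)\le2\Delta^2+3,
\]
and takes $O(\Delta^4)$ steps. The first stage starts with a gap of at most $1+F(x^\circ)-\min F$. This is polynomial in the input length and $b$, because $x^\circ$ is rational and each $S_\ell$ is bounded above by its leading term $G_0$. The number of stages is $O(\log(\Delta/(t_0\epsilon)))$.

The total number of Newton steps is therefore polynomial. Appendix \ref{appB} shows that each can be carried out with polynomially many bits.
\end{IEEEproof}

It remains to supply the bound $b$ and the starting point for the RD problem. We may assume that $\epsilon$ is a power of $1/2$. Put
\[
\kappa=1+\sum_v\tr\big(D_v^{-1}L_v(C_v)\big),\qquad\eta=\frac{\epsilon}{4\kappa(1+\sum_v\alpha_vk_v)} .
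\]
Then $L_v(C_v)\preceq\kappa D_v$ and $\eta\kappa\le1/4$. Add to \eqref{feas} the order constraints
\begin{align}\label{box}
P_v\preceq2C_v,\qquad K_v\succeq\tfrac\eta2C_v .
\end{align}
The point $P_v=\frac32C_v$, $K_v=C_v/(2\kappa)$ is strictly feasible. The matrices $C_v$ are rational, positive definite and of polynomial length. Hence \eqref{box} gives a bound $b$ that is polynomial in the input length and $\log(1/\epsilon)$.

We claim that \eqref{box} raises the infimum by at most $\epsilon/8$. By Lemma \ref{tight}, it suffices to perturb a tight point $(P,K)$. Define
\[
P_v'=P_v+\eta C_v,\qquad K_v'=\frac{K_v+\eta C_v}{1+\eta\kappa}.
\]
We have $\Phi_v(K')\preceq\Phi_v(K)+\eta C_v=P_v'$ and $L_v(K_v')\preceq D_v$. The remaining constraints in \eqref{feas} and \eqref{box} follow from $0\prec K_v\preceq P_v\preceq C_v$. Because $P_v-K_v\succeq0$,
\[
\frac{\det(P_v+\eta C_v)}{\det(K_v+\eta C_v)}=\det\big(I+(K_v+\eta C_v)^{-1}(P_v-K_v)\big)\le\frac{\det P_v}{\det K_v}.
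\]
Thus $r_v(P',K')\le r_v(P,K)+k_v\eta\kappa/2$, which proves the claim.

By Theorem \ref{region}, $\inf_{\cF(D)}f_{\ba}=R_{\ba}(D)$. Applying Proposition \ref{prop} with accuracy $\epsilon/2$ proves Theorem \ref{algo}.

\section{Conclusion}
For linear Gaussian sources on networks with at most one directed path between any two nodes, we determined the RD region under quadratic distortion and computed its weighted sum rates in polynomial time. Both results come from the constraints \eqref{feas}. Their ordinary convexity, together with the fact that the MMSE matrices of any code satisfy them, gives the converse. Their geodesic convexity, with the barrier inequalities of Lemma \ref{barrier}, gives the algorithm.

We have not optimized the degree of the running time, and the running-time bound for CI requires positive excess rate. The results do not cover decoder side information. Nor do they cover networks with two paths between a pair of nodes, which contain the multiple description problem.

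\appendices
\section{Proof of Lemma \ref{ach}}\label{appA}
We use the direct part of the Wyner-Ziv theorem \cite{WZ}, \cite[Sec.~11.3]{EK}, in the following form. Let $\bar U-\bar X-M$ be a Markov chain on finite alphabets. At any rate above $I(\bar X;\bar U\mid M)$, an encoder observing $\bar X^\ell$ enables a decoder observing $M^\ell$ to produce $\bar U^\ell$ such that the joint type of the three sequences converges in probability to the law of $(\bar X,M,\bar U)$.

We argue by induction on the number of nodes, starting from the empty network. Remove a node $v$ with no children, and take a code of length $m$ for the other nodes with a small tolerance $\theta$. Let $M=M_{<v}$. By \eqref{indep},
\[
\mmse(X_v^m\mid M)\preceq\Phi_v((1+\theta)K)\preceq(1+\theta)P_v .
\]
Let $\bar X=(\bar X_1,\dots,\bar X_m)$ be a finite-valued quantization of $X_v^m$, so close in mean square that $\mmse(\bar X\mid M)\preceq(1+2\theta)P_v$. Put $U_i=H_v\bar X_i+Z_i$ with independent standard Gaussian $Z_i$. The Gaussian maximum-entropy bound and the concavity of $\log\det$ give
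\[
\frac1mI(\bar X;U\mid M)\le\frac12\log\det\big(I+(1+2\theta)H_vP_vH_v\big)\le r_v+k_v\theta .
\]
With $\tilde X_i=\mathbb E[\bar X_i\mid M]$, the estimator $\tilde X_i+K_vH_v(U_i-H_v\tilde X_i)$ has error $K_vP_v^{-1}(\bar X_i-\tilde X_i)-K_vH_vZ_i$. Hence
\[
\mmse(\bar X\mid U,M)\preceq(1+2\theta)K_vP_v^{-1}K_v+K_vH_v^2K_v\preceq(1+2\theta)K_v .
\]
Choose a finite quantization $\bar U$ of $U$ with $\mmse(\bar X\mid\bar U,M)\preceq(1+3\theta)K_v$. This preserves the Markov chain and does not increase the mutual information.

Repeat the old code on $\ell$ independent blocks, and apply Wyner-Ziv coding to $\bar X$ with side information $M$. For large $\ell$, the rate per source letter is at most $r_v+(k_v+1)\theta$. All the alphabets are finite, so convergence of the joint type gives an error matrix for $\bar X$ of at most $(1+4\theta)K_v$. If $\bar X$ was chosen close enough to $X_v^m$, the triangle inequality in mean square gives $E_v\preceq(1+5\theta)K_v$. Taking $\theta$ small completes the induction.

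\section{Finite Precision}\label{appB}
The proof of Proposition \ref{prop} tolerates two changes. A step need only lower $\Psi_t$ by $1/(24\Delta^2)$. Also, when $1/(2\Delta)\le\lambda\le2/(3\Delta)$, a stage may either stop or continue, because Lemma \ref{newton} still gives $\Psi_t(x)\le\psi(t)+1$.

Let $\pi$ denote a sufficiently large polynomial in the input length, $b$ and $\log(1/\epsilon)$. Consider any run with these tolerances. At every iterate, and at its exact Newton successor, $F\le\Psi_t$ is polynomially bounded. This follows from \eqref{psi} and the bounds on the gap at the start of each stage. The eigenvalues of all the $S_\ell$ are at most exponentially large, so the bound on $F$ shows that they are at least exponentially small. Therefore, at these points:
\begin{itemize}
\item the eigenvalues of the $T_i$, the $S_\ell$ and the form $\langle\cdot,\cdot\rangle_x$ lie in $[2^{-\pi},2^{\pi}]$;
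\item the Euclidean ball of radius $2^{-\pi}$ is strictly feasible, and $\Psi_t$ is $2^\pi$-Lipschitz on it.
\end{itemize}

A Newton step uses products, inverses and square roots of matrices with these bounds. It also uses the exponentials of the matrices $\xi_i^*/(1+\lambda)$, whose norms are at most $1$. All of these can be computed to polynomially many bits in polynomial time. Compute $\lambda$ to within $1/(12\Delta)$, and end the stage if the computed value is at most $7/(12\Delta)$. Otherwise, replace the exact successor by a symmetric dyadic tuple within Euclidean distance $2^{-\pi}/(24\Delta^2)$. Both tolerances are then met, and every iterate has polynomial length.

\end{document}
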